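# Local Queuing Protocols: Exact Steering in a Bounded Number of Slots under Strong Spatial Mixing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A queuing policy is usually judged by how fast its distribution approaches a target. We show that a network of coupled queues can reach its target exactly, in a number of slots that does not grow with the network. In each slot every node reads a random set of queue lengths and then changes its own by at most one, independently of the other nodes. Nodes share a slot counter, but they share no randomness and store nothing besides their queues. We assume that the network has polynomial growth and that the target is a known Markov random field with bounded potentials and strong spatial mixing. The size and radius of each set that is read then have exponential tails. Under the same assumptions, one slot carries the target exactly to any other whose potential is within a fixed distance, so a drifting target can be tracked without lag. For the zero-field Ising model on a box in dimension at least two, the result is sharp. Boundedly many slots suffice below the critical coupling, while at and above it the number of slots must grow at least linearly with the side of the box. The results concern existence, and the constants are not optimized.**

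***Index Terms*—Queuing policy, exact sampling, distributed protocol, strong spatial mixing, phase transition.**

## I. Introduction

Quality of service requirements can be expressed as a target distribution of queue lengths. Nguyen-Huu, Duong and Nguyen [1] design protocols on this basis. For one queue, they seek the policy that approaches the target fastest, and they accept a small error in return for more speed. Their motive is that conditions change, so a target must be reached before it is replaced. They also note that enqueue and dequeue decisions are made independently, which limits the transition matrices a protocol can realize.

Both issues grow in a network of $n$ queues with a correlated target. Reversible single-node dynamics need order $\log n$ updates per node just to come close to the target [2]. Letting all nodes apply the same updates at once generally biases the distribution. We ask whether either cost is necessary.

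Our construction has three components: (1) a path of well-behaved distributions from a product distribution to the target; (2) local continuous-time rates that follow this path exactly; (3) a conversion of a short stretch of that evolution into one slot of independent decisions, with no error.

**Protocol as a Sequence of Policies.** We let the policy depend on the slot number. This makes finite-time arrival a natural goal, and the number of slots takes the place of the mixing time.

**Independent Decisions.** A node cannot see what the others are about to do, and their moves may invalidate what it has just read. We compensate for this in advance. The corrections form a power series whose radius of convergence is bounded below independently of $n$.

**Contribution:** On graphs of polynomial growth, every Markov random field with bounded potentials and strong spatial mixing is reached exactly, from every initial state, in a bounded number of slots (Theorem 1). Such targets can also be tracked exactly while their potentials drift by a fixed small amount per node in every slot (Theorem 2). For zero-field Ising targets on lattice boxes, steering in bounded time is possible exactly below the critical point (Theorem 3).

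## II. Related Work

**Fastest mixing.** The formulation in [1] builds on the fastest mixing Markov chain problem [3]. Olesker-Taylor and Zanetti [4] show that a time-varying chain can reach any target exactly in twice the diameter of the state graph. For a network of queues, their chain requires jointly randomized moves and knowledge of the whole state.

**Simultaneous independent updates.** Not every Gibbs distribution admits a reversible chain in which all nodes update independently [5], [6]. Dai Pra, Scoppola and Scoppola [7] construct such a chain with a nearly correct stationary distribution. They assume Dobrushin's condition and let a fraction $o(n^{-1/2})$ of the nodes change per step. The error caused by independent updates is also studied for discrete diffusion samplers [8], [9]. Our protocols have no such error.

**Local exact sampling.** Distributed samplers that use $O(\log n)$ rounds are given in [10]. Under spatial mixing, exact local samplers are known in several forms [11]–[14], and these are the closest results to ours. They use working memory, random seeds that other nodes can read, or a random number of rounds. On infinite lattices the seeds can be made to have nearly minimal entropy [15], but the window that is read then depends on their values. We know of no earlier exact construction on finite networks with a fixed number of slots, no auxiliary state, and tail bounds that hold in every configuration.

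We count slots, and reading takes place within a slot. The farthest of the $n$ reads in a slot may have distance of order $\log n$. Our results are therefore consistent with the $\Omega(\log n)$ lower bound of [10] on communication distance.

**Borrowed ideas.** Following a path of distributions by solving a Poisson equation goes back to Moser [16]; see also [17]. We combine it with Kalikow's decomposition [18], the use of large blocks under spatial mixing [19], and Cauchy's method of majorants [20].

## III. Preliminaries

### A. Policies, Protocols, and Locality

The network is a finite graph $G=(V,E)$ with $n$ nodes. Its balls satisfy
$$|B_r(v)|\le D(1+r)^d\qquad(v\in V,\ r\ge0).\tag{1}$$
We put $b=2^dD$, so that $|B_1(v)|\le b$. Node $v$ has queue length $x_v\in\{0,\dots,L\}$, and $\Omega=\{0,\dots,L\}^V$.

A *move* $m=(v,\pm)$ has node $v(m)=v$. The map $\sigma_m$ changes $x_v$ by $\pm1$ when this is possible and otherwise does nothing. We write $\nabla_mf=f\circ\sigma_m-f$.

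*Definition 1 (Policy):* A policy is a family of functions $a_m$ on $\Omega$. In state $x$ the nodes act independently. Node $v$ makes the move $(v,\pm)$ with probability $a_{v,\pm}(x)$ and otherwise stays. We denote the transition matrix by $P$. The policy is *feasible* if
$$\sqrt{a_{v,+}}+\sqrt{a_{v,-}}\le1\quad\text{for all }v.\tag{2}$$

This is the condition of [1, Sec. IV-C] for the two probabilities to arise from independent enqueue and dequeue decisions. A *protocol* is a sequence of policies, run with fresh randomness in each slot.

*Definition 2 (Local policy):* A policy is $(K,\rho)$-*local*, where $\rho>0$, if it can be run as follows. Node $v$ privately draws a set $R_v\ni v$, independently of the state. It chooses its move using only $x$ on $R_v$ and its private randomness. Moreover, for all $k\ge0$,
$$\Pr\big(|R_v|>k\ \text{ or }\ R_v\not\subseteq B_k(v)\big)\le Ke^{-\rho k}.\tag{3}$$

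Without locality, independence is a weak restriction, as Walker's alias method [21] shows.

*Proposition 1:* Let $L=1$. Without locality, every distribution on $\Omega$ can be reached exactly from every state in three slots. For $n\ge4$, two slots do not always suffice.

*Proof:* See Appendix. ■

### B. Targets and Spatial Mixing

A *potential* $H$ assigns a function $H_Q(x_Q)$ to each clique $Q$ of $G$, including single nodes. Its norm and its distribution are
$$\|H\|=\max_v\sum_{Q\ni v}\|H_Q\|_\infty,\qquad \pi(x)\propto e^{-H(x)},\quad H(x)=\sum_QH_Q(x_Q).\tag{4}$$
Changing one node changes $H(x)$ by at most $2\|H\|$. For $U\subseteq V$ and $v\in U$, let $\pi^x_{U,v}$ be the distribution of node $v$ under $\pi$, conditioned on agreeing with $x$ outside $U$.

*Definition 3 (Strong spatial mixing):* Let $C\ge1$ and $\alpha>0$. The distribution $\pi$ has $\mathrm{SSM}(C,\alpha)$ if
$$\|\pi^x_{U,v}-\pi^{x'}_{U,v}\|_{TV}\le Ce^{-\alpha r}\tag{5}$$
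whenever $v\in U\subseteq V$, $r\ge0$, and $x,x'$ agree on $B_r(v)\setminus U$. It has $\mathrm{SSM}(C,\alpha,\ell)$ if this holds for all $U$ contained in a ball of radius $\ell$.

For such $U$, the left side of (5) vanishes when $r\ge2\ell+1$, by the Markov property.

## IV. Exact Protocols via Local Transport

### A. Reaching and Tracking a Target

Unless stated otherwise, a *constant* depends only on $D,d,L,C,\alpha$ and a bound $\beta$ on the potential. It never depends on $n$.

*Theorem 1 (Exact steering):* Suppose that $G$ satisfies (1), $\|H\|\le\beta$, and $\pi$ has $\mathrm{SSM}(C,\alpha)$. There are constants $T,K,\rho$ and feasible $(K,\rho)$-local policies $P_1,\dots,P_T$ such that
$$(P_1P_2\cdots P_T)(x,\cdot)=\pi\qquad\text{for every }x\in\Omega.$$

*Theorem 2 (Exact tracking):* There are an integer $\ell$, depending only on $D,d,L,C,\alpha$, and constants $\epsilon_0>0,K,\rho$ with the following property. Suppose that $G$ satisfies (1), $\|H\|\le\beta$, and $\pi$ has $\mathrm{SSM}(C,\alpha,\ell)$. If $\|H'-H\|\le\epsilon_0$ and $\pi'$ is the distribution of $H'$, then $\pi P=\pi'$ for some feasible $(K,\rho)$-local policy $P$.

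Thus a network started at the first of a sequence of such targets, with consecutive potentials within $\epsilon_0$, has exactly the current target as its distribution in every slot. Every node's potential may change at once, so consecutive targets can be almost disjoint in total variation.

### B. The Three Components

*Definition 4 (Bounded rates):* Let $c_m(t;x)$ be real functions, each a finite sum of *terms* that are continuous in $t$. A term of $c_m$ depends on $x$ only through a set $A\ni v(m)$. It has a *weight* $w$ that bounds its absolute value for all $t$ and $x$. The family $c$ is $(\theta,M)$-*bounded*, where $\theta>1$, if for every node $k$,
$$\sum_{\text{terms with }A\ni k}w\,\theta^{|A|+\operatorname{diam}A}\le M.\tag{6}$$
The sum includes the terms of all moves.

Put $\mathcal L_t=\sum_mc_m(t)\nabla_m$. We say that $c$ *transports* the path $\mu_t$ if
$$\tfrac{d}{dt}\mu_t=\mu_t\mathcal L_t.\tag{7}$$

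*Proposition 2 (Local transport):* There are an integer $\ell$, depending only on $D,d,L,C,\alpha$, and constants $\theta>1,M$ with the following property. Let $H_t=H+t\dot H$ for $0\le t\le\delta$, with $\|\dot H\|\le1$ and $\|H_t\|\le\beta$. If each $\pi_t$ has $\mathrm{SSM}(C,\alpha,\ell)$, then some $(\theta,M)$-bounded family transports $\pi_t$.

*Proof:* See Appendix. ■

The entries of $P$ are polynomials in the $a_m(x)$. In the next proposition $P$ is defined by these polynomials for arbitrary real $a_m$. Positivity is arranged afterwards.

*Proposition 3 (One slot):* There are $\delta_0>0$, $z_0>1$ and $M'$, depending only on $b,\beta,\theta,M$, with the following property. Let $\mu_0$ have a potential of norm at most $\beta$. Let a $(\theta,M)$-bounded family $c$ transport $\mu_t$ on $[0,\delta]$, where $\delta\le\delta_0$. Then there are functions
$$a_m=\int_0^\delta c_m\,dt+e_m\qquad\text{with}\qquad \mu_0P=\mu_\delta .$$
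Each $e_m$ is a sum of terms $\varphi_i$ with integer lengths $l_i$. The term $\varphi_i$ depends on at most $bl_i$ nodes, all within distance $l_i$ of $v(m)$, and
$$\sum_i\|\varphi_i\|_\infty z_0^{\,l_i}\le M'\delta^2 .$$

*Proof:* See Appendix. ■

Spatial mixing at the target need not imply spatial mixing at higher temperatures. We therefore use a different path.

*Proposition 4 (A path to the target):* Let $\|H\|\le\beta$, let $\pi$ have $\mathrm{SSM}(C,\alpha)$, and put $C'=1+2C(L+1)e^{2\beta}$. For every $\ell$ there is a piecewise linear path of potentials, from that of a product distribution to $H$, along which $\mathrm{SSM}(C',\alpha/2,\ell)$ holds. The length of the path and the norms of its potentials are bounded in terms of $\ell$ and constants.

*Proof:* See Appendix. ■

### C. Procedure for Building the Protocol

*Proof of Theorem 2:* Take $\ell,\theta,M$ from Proposition 2 with parameters $C+1$ and $\beta+1$. Let $\epsilon_0=\delta\le1$ be a small constant, and put $H_t=H+t(H'-H)/\delta$.

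A conditional law on a set $U$ changes by a factor of at most $e^{\pm2\delta|U|}$ along this path. If $U$ lies in a ball of radius $\ell$, then for small $\delta$ the change in total variation is at most $\frac12e^{-\alpha(2\ell+1)}$. Hence every $\pi_t$ has $\mathrm{SSM}(C+1,\alpha,\ell)$. Proposition 2 gives a $(\theta,M)$-bounded family $c^1$ that transports $\pi_t$.

Add the Metropolis rates
$$c^0_m(t;x)=M_0\min\{1,\pi_t(\sigma_mx)/\pi_t(x)\},\qquad M_0=(M+1)e^{2\beta+2}.$$
They lie in $[M+1,M_0]$ and depend only on $B_1(v(m))$. They satisfy detailed balance for $\pi_t$, so $c^0+c^1$ also transports $\pi_t$. This family is $(\theta,M'')$-bounded for a constant $M''$.

Apply Proposition 3 to $c^0+c^1$, with $\delta$ so small that also $M'\delta\le1$ and $M_0\delta\le1/8$. We obtain $\pi P=\pi'$ with
$$a_m=a^0_m+\sum_i\varphi_i,\qquad a_m^0=\int_0^\delta c^0_m\,dt .$$
Here the $\varphi_i$ are the terms of $e_m$ together with the integrated terms of $c^1_m$. Give the latter the length $|A|+\operatorname{diam}A$. With $z=\min(\theta,z_0)$ and $W=(M+1)\delta$,
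$$\sum_i\|\varphi_i\|_\infty z^{l_i}\le W\le a^0_m\le M_0\delta .$$

**Algorithm 1** One slot at node $v$

1. For each $m=(v,\pm)$, draw the index $i$ with probability $\|\varphi_i\|_\infty/W$. With the remaining probability, draw no index.
2. Read $B_1(v)$ and the nodes on which the drawn terms depend.
3. Set $\hat a_m=a^0_m+W\varphi_i/\|\varphi_i\|_\infty$, or $\hat a_m=a_m^0$ if no index was drawn.
4. Make the move $(v,\pm)$ with probability $\hat a_{v,\pm}$.

Each $\hat a_m$ lies in $[0,1/4]$ and has mean $a_m(x)$. So the algorithm realizes $P$, and (2) holds. A drawn length exceeds $k$ with probability at most $z^{-k}$, which gives (3). ■

*Proof of Theorem 1:* Take $\ell$ from Theorem 2 with parameters $(C',\alpha/2)$. Take the path of Proposition 4 for this $\ell$, and let $\bigotimes_v\nu_v$ be its initial distribution.

**Step 1.** In the first $L$ slots, every node moves down. All queues are then empty.

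**Step 2.** In the $j$th of the next $L$ slots, a node at level $j-1$ moves up with probability $\nu_v([j,L])/\nu_v([j-1,L])$. The other nodes stay. The state then has distribution $\bigotimes_v\nu_v$.

**Step 3.** Apply Theorem 2 with $\beta$ replaced by the bound on the norms along the path. This does not change $\ell$. Divide the path into a constant number of pieces of length at most $\epsilon_0$, and use one slot for each. ■

## V. Performance Evaluation on Ising Targets

We evaluate the construction analytically on a family with a phase transition. Let $V=\{-N,\dots,N\}^d$ with nearest-neighbor edges and $d\ge2$. Let $L=1$ and $s_v=2x_v-1$, and take
$$\pi(x)\propto\exp\Big(J\sum_{uv\in E}s_us_v\Big),\qquad J\ge0.\tag{8}$$
Let $J_c$ be the critical coupling of $\mathbb Z^d$.

*Theorem 3 (Sharp threshold):*

(a) If $J<J_c$, then (8) is reached exactly from every state by $T$ feasible $(K,\rho)$-local policies, where $T,K,\rho$ depend only on $d$ and $J$.

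(b) If $J\ge J_c$, then for all $K,\rho$ there is $c>0$ such that, for large $N$, every protocol of $(K,\rho)$-local policies that reaches (8) from a fixed state uses at least $cN$ slots.

*Proof:* See Appendix. ■

By Proposition 1, the lower bound is due to locality and not to independence alone.

## VI. Conclusion

On networks of polynomial growth, strong spatial mixing and bounded potentials let independently acting nodes reach a correlated target with no error in a bounded number of slots. The same conditions let them follow a drifting target exactly.

Our protocols need a common slot counter and advance knowledge of the target. We have not bounded the cost of computing their terms, and the constants in the proofs are large. Targets with hard constraints and graphs of exponential growth are not covered.

## Appendix

### Proposition 1

*Proof:* By the alias method [21], any distribution on $2^{n-1}$ points is the uniform mixture of $2^{n-1}$ distributions, each supported on at most two points. Apply this to the marginal of the first $n-1$ nodes.

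In slot one, these nodes draw fair bits, which index a component of the mixture. In slot two they stay, and node $n$ draws a bit that selects one of the component's two points. In slot three the first $n-1$ nodes take the selected values, and node $n$ draws from its conditional distribution given those values.

For the lower bound, consider targets supported on the strings of even weight. A product distribution with such support is a point mass. So a target reached in two slots is the image of a product distribution under one of finitely many maps. These images form a set of dimension at most $n$, while the targets form a simplex of dimension $2^{n-1}-1>n$. ■

### Proposition 2

*Proof:* **Step 1: resampling a block.** Let $B$ be a ball of radius at most $\ell$, with outer boundary $\partial B$. Let $E_B(x,\cdot)$ be $\pi_t$ conditioned to agree with $x$ outside $B$.

Suppose that $f$ depends only on a set $A$. To evaluate $E_Bf$, draw the nodes of $A\cap B$ one at a time, each conditioned on those already drawn and on $x$ outside $B$. Let $p(j\mid y)$ be the probability that the current node $v$ takes the value $j$, given the conditioning values $y$. Let $p_r(j\mid y)$ be its minimum over all $y'$ that agree with $y$ on $B_r(v)$, and put $p_{-1}=0$. By (5),
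$$\sum_jp_r(j\mid y)\ge1-(L+1)Ce^{-\alpha r}.$$

Cut $[0,1)$ into intervals of lengths $p_r(j\mid y)-p_{r-1}(j\mid y)$, ordered first by $r$ and then by $j$. Draw the value using an independent uniform variable $\xi_v$. Let $r_v$ be the least integer $r\ge0$ with $\xi_v<1-(L+1)Ce^{-\alpha r}$.

The value drawn depends only on conditioning values within distance $r_v$ of $v$. By the Markov property, it depends only on those in $B\cup\partial B$. Hence $E_Bf=\mathbb Ef'$, where the random function $f'$ has $\|f'\|_\infty\le\|f\|_\infty$ and depends only on
$$A'=(A\setminus B)\cup\bigcup_{v\in A\cap B}\big(B_{r_v}(v)\cap\partial B\big).\tag{9}$$
The law of $A'$ does not depend on $t$. Put $N_v(B)=|B_{r_v}(v)\cap\partial B|$.

**Step 2: choosing the blocks.** Use the blocks $B=B_R(u)$, indexed by $u\in V$ and $R\in\{0,\dots,\ell\}$, with rates $w_B=e^{-\epsilon R}$. A node $v\in B$ has *depth* $R-\operatorname{dist}(u,v)$. Put
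$$Y_v(r)=\sum_{u\in B_r(v)}e^{-\epsilon\operatorname{dist}(u,v)}\ge1 .$$
The blocks in which $v$ has depth $j$ have total rate $e^{-\epsilon j}Y_v(\ell-j)$. In these blocks $N_v(B)=0$ unless $r_v>j$. Therefore
$$\sum_{B\ni v}w_B\,\mathbb EN_v(B)\le N_*Y_v(\ell),\qquad N_*=D\,\mathbb E\big[r_v(1+r_v)^d\big]<\infty .$$

Choose $\epsilon$ small and then $\ell$ large, so that $\sum_{j\le\ell/2}e^{-\epsilon j}\ge2N_*+1$ and $Y_v(\ell)\le2Y_v(\ell/2)$ for all $v$. The second condition can be met by (1). Neither choice involves $\beta$. Then $\sum_{B\ni v}w_B\ge(2N_*+1)Y_v(\ell/2)$, and so
$$\sum_{B\ni v}w_B\big(\mathbb EN_v(B)-1\big)\le-1.\tag{10}$$

**Step 3: the Poisson equation.** Let $\mathcal B=\sum_Bw_B(E_B-I)$. This generator is irreducible and reversible for $\pi_t$.

Fix a clique $Q$ and a node $o\in Q$. Start from $(f_0,A_0)=(\dot H_Q,Q)$, and apply Step 1 with block $B$ at rate $w_B$. This gives a jump process $(f_s,A_s)$ with $\mathbb Ef_s=e^{s\mathcal B}\dot H_Q$.

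Let $\operatorname{rad}A=\max_{v\in A}\operatorname{dist}(o,v)$, with $\operatorname{rad}\emptyset=0$, and put
$$\Psi(A)=\exp\big(\eta|A|+\eta^2\operatorname{rad}A\big).$$
A block that meets $A$ raises $\log\Psi$ by at most
$$\eta\sum_{v\in A\cap B}(N_v(B)-1)+\eta^2(2\ell+1).$$
The sum here is bounded in absolute value by a constant, and $O(|A|)$ blocks meet $A$. By (10), the drift of $\Psi$ at $A$ is at most $(-\eta+O(\eta^2))|A|\Psi(A)$. Fix a constant $\eta\le1$ for which this is at most $-\eta\Psi(A)/2$ whenever $A\ne\emptyset$. Dynkin's formula gives
$$\int_0^\infty\mathbb E\big[\Psi(A_s);A_s\ne\emptyset\big]\,ds\le2\Psi(Q)/\eta=O(1).$$

For $A\neq\emptyset$, define
$$u_{Q,A}=\int_0^\infty\mathbb E[f_s;A_s=A]\,ds,\qquad w_{Q,A}=\|\dot H_Q\|_\infty\int_0^\infty\Pr(A_s=A)\,ds .$$
The function $u_{Q,A}$ depends only on $A$ and is bounded by $w_{Q,A}$, which is independent of $t$. It is continuous in $t$, because the intervals in Step 1 are.

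Put $\theta_1=e^{\eta^2/4}$. If $k\in A$, then $\theta_1^{|A|+\operatorname{diam}A}\le\Psi(A)e^{-\eta^2\operatorname{dist}(o,k)/2}$. Summing over $Q$ and using (1), we get
$$\sum_Q\sum_{A\ni k}w_{Q,A}\,\theta_1^{|A|+\operatorname{diam}A}=O(1)\qquad\text{for every }k.\tag{11}$$
The function $u=\sum_{Q,A}u_{Q,A}$ differs by a constant from $\int_0^\infty(e^{s\mathcal B}\dot H-\pi_t(\dot H))\,ds$. Hence $-\mathcal Bu=\dot H-\pi_t(\dot H)$.

**Step 4: the rates.** By reversibility, for every $f$,
$$\frac d{dt}\pi_t(f)=\pi_t(f\,\mathcal Bu)=\frac12\sum_Bw_B\sum_{x,y}\pi_t(x)E_B(x,y)\big(u(x)-u(y)\big)\big(f(y)-f(x)\big).$$
Join $x$ to $y$ by at most $L|B|$ moves, adjusting the nodes of $B$ monotonically in a fixed order. Write $f(y)-f(x)$ as the sum of the increments $\nabla_mf(x')$ along this path. Define $\pi_t(x')c_m(t;x')$ to be the total coefficient of $\nabla_mf(x')$. Then (7) holds.

Only those $u_{Q,A}$ with $A\cap B\ne\emptyset$ contribute to block $B$. For each move in $B$, each of them gives one term. That term depends on $A\cup B\cup\partial B$ and has weight $O(w_{Q,A})$.

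Now fix $k$ in (6). If $k\in A$, there are $O(|A|)$ choices of block and move. If $k\in B\cup\partial B$, there are $O(1)$ choices of block and move, and $A$ contains one of $O(1)$ nodes. So (11) gives (6) with $\theta=\sqrt{\theta_1}$. ■

### Proposition 3

*Proof:* Write $\mu=\mu_0$ and introduce a parameter $\lambda$. We construct
$$a(t)=\sum_{k\ge1}\lambda^ka^{(k)}(t),\qquad a(0)=0,$$
so that the corresponding matrix satisfies $\mu\dot P=\lambda\,\mu P\mathcal L_t$, where the dot denotes $d/dt$. We work first with formal series in $\lambda$ and then prove convergence at $\lambda=1$.

**Step 1: three identities.** Fix $f$. Let $F(x,p)$ be the expectation of $f$ after one slot from $x$, when the move probabilities are $p=(p_m)$. This polynomial is affine in each pair $(p_{v,+},p_{v,-})$, and $Pf(x)=F(x,a(x))$.

Call a set $S$ of moves *simple* if its moves are at distinct nodes. Let $v(S)$ be the set of these nodes and $\sigma_S$ the composition of the moves. Let $D_Sf(x)$ be the mixed derivative of $F(x,p)$ in the variables $p_m$, $m\in S$, at $p=a(x)$. In particular $D_\emptyset=P$. Let $a^U(x)$ be $a(x)$ with its entries at the nodes of $U$ set to zero.

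Taylor expansion about $a(x')$ gives
$$F(x',a^U(x))=\sum_{S'\text{ simple}}\ \prod_{m\in S'}\big(a^U_m(x)-a_m(x')\big)\,D_{S'}f(x').\tag{12}$$
Since $F$ is affine at each node,
$$D_Sf(x)=\sum_{I\subseteq S}(-1)^{|S\setminus I|}F\big(\sigma_Ix,a^{v(S)}(x)\big).\tag{13}$$
Let $\varphi$ be a term of $c_m$ with set $A$. Expanding in the probabilities at the nodes of $A$ gives
$$P(\varphi\nabla_mf)(x)=\sum_{S_0}\prod_{m'\in S_0}a_{m'}(x)\sum_{I\subseteq S_0}(-1)^{|S_0\setminus I|}\varphi(\sigma_Ix)\Big[F(\sigma_m\sigma_Ix,a^A(x))-F(\sigma_Ix,a^A(x))\Big],\tag{14}$$
where $S_0$ ranges over simple sets with $v(S_0)\subseteq A$.

**Step 2: the equation for $a$.** We expand two expressions. The first is $\dot Pf=\sum_m\dot a_mD_{\{m\}}f$. The second is $\lambda P\mathcal L_tf$, written out by (14). In both, use (13) to replace each $D_S$ with $S\ne\emptyset$, use (12) to replace each $F$, and repeat until $S'=\emptyset$. Each nonempty $S'$ raises the order in $\lambda$, so every coefficient is a finite sum.

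Call a complete sequence of choices a *history* $\gamma$. Its *vertices* are:

- the root, which carries a move $m$ and the factor $\dot a_m$ (first kind) or $\lambda\varphi$ (second kind);
- the elements of $S_0$, for the second kind;
- the elements of the successive sets $S'$.

Each vertex carries one factor and one move, and the history specifies whether that move is applied. Let $m_1,m_2,\dots$ be the applied moves in order, using a fixed order within each set $I$. Put $\tau_i=\sigma_{m_i}\circ\dots\circ\sigma_{m_1}$, with $\tau_0$ the identity, and let $\tau_\gamma$ be the full composition. Let $g_\gamma(x)$ be the signed product of the factors.

Each expression now has the form $\sum_\gamma g_\gamma\cdot(Pf)\circ\tau_\gamma$. Taking $f=1$ shows that $\sum_\gamma g_\gamma=0$ for each kind. We may therefore subtract $Pf$ in every summand and telescope. With $\Gamma_1,\Gamma_2$ denoting the histories of each kind that have at least two vertices,
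$$\dot Pf=\sum_m\dot a_m\nabla_mPf+\sum_{\gamma\in\Gamma_1}g_\gamma\sum_i(\nabla_{m_i}Pf)\circ\tau_{i-1},$$
$$\lambda P\mathcal L_tf=\sum_m\lambda c_m\nabla_mPf+\sum_{\gamma\in\Gamma_2}g_\gamma\sum_i(\nabla_{m_i}Pf)\circ\tau_{i-1}.$$

For $j=1,2$, define
$$E^j_m(y)=\sum_{\gamma\in\Gamma_j}\ \sum_{i:\,m_i=m}\ \sum_{x:\,\tau_{i-1}x=y}\frac{\mu(x)}{\mu(y)}\,g_\gamma(x).\tag{15}$$
The $\mu$-expectations of the two expressions are
$$\sum_m\mu\big((\dot a_m+E^1_m)\nabla_mPf\big)\qquad\text{and}\qquad\sum_m\mu\big((\lambda c_m+E^2_m)\nabla_mPf\big).$$
They agree for every $f$ if
$$\dot a_m=\lambda c_m+E^2_m-E^1_m,\qquad a_m(0)=0.\tag{16}$$
Every history in (15) has at least two factors of positive order. So (16) defines $a^{(k)}$ from the lower orders, starting with $a^{(1)}=\int_0^tc$.

**Step 3: majorants.** We label each term belonging to a move $m$ by a *word*, that is, a sequence of nodes. We require three properties:

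- the first letter is $v(m)$;
- the diameter of the set of letters is less than the length of the word;
- the term depends only on nodes within distance one of the letters.

A collection of weighted terms has *majorant* $\sum_lf_lz^l$ if the following holds for every length $l$, every position, and every node. The terms of length $l$ with that node in that position have total weight at most $f_l$.

Label a term of $c_m$ by listing its set $A$, starting at $v(m)$, and then repeating $v(m)$ until the length is $|A|+\operatorname{diam}A$. By (6), the family $c$ has majorant
$$h(z)=M\sum_{l\ge1}(z/\theta)^l .$$

Put $\kappa=8e^{2\beta}$. Define the formal series $\mathcal A=\sum_{k\ge1}\mathcal A_k(z)t^k$ and $Z=1+O(t)$ by
$$Z=\frac1{1-4b\kappa\,Z\,z\partial_z\mathcal A},\qquad \partial_t\mathcal A=h(z)+\kappa(Z-1)\,\partial_t\mathcal A+\kappa\big(h(zZ)-h(z)\big).\tag{17}$$
These equations determine the $\mathcal A_k$ recursively. Each $\mathcal A_k$ has nonnegative coefficients and converges for $|z|<\theta$.

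*Claim.* The family $a^{(k)}$ is a finite sum of labeled terms with majorant $\mathcal A_k$. A term of weight $w$ vanishes at $t=0$ and has derivative bounded by $kwt^{k-1}$, so it is bounded by $wt^k$.

We argue by induction on $k$. In (15), expand each factor into its terms, so that every vertex receives one term and one word.

A term $\psi$ chosen for a vertex of $S'$ appears as $\psi(x)\mathbf 1\{v(m)\notin U\}-\psi(x')$, where $x$ and $x'$ differ only on $U$. This is at most twice the bound on $\psi$. It vanishes unless some letter of $\psi$ is within distance one of $U$.

The set $U$ consists either of the first letters of the preceding set of vertices or of the letters of a root of the second kind. Mark one letter of $\psi$ that is within distance one of $U$, and attach the vertex to a corresponding letter of $U$. Attach each vertex of $S_0$, through its first letter, to an equal letter of the root. After ordering the children at each letter, we have a plane tree.

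The history can be recovered from the tree, its terms, and two bits per vertex. One bit says whether the move is applied. The other, needed only away from the root, says whether the vertex belongs to $S_0$.

Each choice of history, terms and index $i$ gives one term of $E^j_{m_i}$. Label it by concatenating the words, beginning with that of the vertex carrying $m_i$. Adjacent words have letters within distance one, so the diameter condition is preserved. Moves act on single nodes, and $\mu(x)/\mu(y)$ depends only on the moved nodes and their neighbors. So the dependence condition is preserved too.

Suppose that the tree has $\nu$ vertices. Each move is at most two-to-one, so the inner sum in (15) has at most $2^\nu$ summands. Each has $\mu(x)/\mu(y)\le e^{2\beta\nu}$. There are at most $2^\nu$ choices of $i$ and $2^\nu$ choices of the first bits. Together these give a factor $\kappa$ per vertex.

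Now fix the shape of the tree, the orders and lengths of its terms, the marked and attachment positions, and the vertex carrying $m_i$. Pin one position of the concatenated word to a given node. Regard the vertex containing that position as the center, and sum over the terms from the leaves toward it. Each edge allows at most $b$ nodes at one specified position of the outer word. The total weight is therefore at most $b^{\nu-1}$ times the product of the majorant coefficients. This step is why majorants control every position of a word.

It remains to sum over shapes. A non-root vertex contributes $4b\kappa\,z\partial_z\mathcal A$. The factor $4$ covers the difference and the second bit, and $z\partial_z$ counts the choices of marked letter. Hence $Z$ is the generating function of the ordered list of subtrees attached to one letter.

A root of the first kind has one such list, while a root of the second kind has one at each letter. Excluding the single-vertex trees, $E^1$ and $E^2$ are therefore majorized by
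$$\kappa(Z-1)\partial_t\mathcal A\qquad\text{and}\qquad\kappa\big(h(zZ)-h(z)\big),$$
where order $k$ in $\lambda$ corresponds to $t^{k-1}$. Comparing (16) with (17) and integrating in $t$ proves the claim.

**Step 4: convergence.** The first equation in (17) makes $Z$ an analytic function of $z\partial_z\mathcal A$ near zero, with value $1$ at zero. The second equation becomes
$$\partial_t\mathcal A=\frac{h(z)+\kappa\,(h(zZ)-h(z))}{1-\kappa(Z-1)},\qquad\mathcal A(0,z)=0.$$
Put $z_0=\sqrt\theta$. The right side is analytic in $(z,\partial_z\mathcal A)$ near $(z_0,0)$.

The Cauchy–Kovalevskaya theorem [20] states that a first-order equation solved for $\partial_t\mathcal A$, with analytic right side and analytic initial data, has a local analytic solution. Apply it at $(t,z)=(0,z_0)$. The Taylor coefficients in $t$ of the solution obey the same recursion as the $\mathcal A_k$. Hence $\sum_k\mathcal A_k(z_0)t_0^k<\infty$ for some $t_0>0$ depending only on $b,\beta,\theta,M$.

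Let $\delta_0=t_0/2$. By the claim, the series for $a$ and $\dot a$ converge absolutely and uniformly for $|\lambda|\le1$ and $t\le\delta$. Both sides of $\mu\dot P=\lambda\mu P\mathcal L_t$ are polynomials in $a$, $\dot a$ and $\lambda c$. So this formal identity holds at $\lambda=1$. Thus $\mu P$ solves the linear equation (7) with initial value $\mu$, and it equals $\mu_\delta$ at time $\delta$.

Finally, put $e_m=\sum_{k\ge2}a_m^{(k)}(\delta)$. Pinning the first letter bounds its weighted sum by $\sum_{k\ge2}\mathcal A_k(z_0)\delta^k\le M'\delta^2$. The conditions on words give the stated bounds on the number and distance of the nodes. ■

### Proposition 4

*Proof:* Color the nodes with at most $D(1+2\ell)^d$ colors, so that nodes of equal color are more than $2\ell$ apart. A *penalty* $p$ at $v$ is the single-node potential $p\,\mathbf 1\{x_v\ne0\}$. Choose $p_*$ so large that
$$\epsilon:=D(1+\ell)^d\,L\,e^{2\beta-p_*}\le\tfrac12e^{-\alpha(2\ell+1)/2}.$$

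Begin with the penalty $p_*$ at every node and no other potential. This is a product distribution. Add $tH$, with $t$ rising from $0$ to $1$. Then lower the penalties from $p_*$ to $0$, one color at a time. The bounds on the length and the norms follow.

Fix a point of the path, a set $U$ in a ball of radius $\ell$, and $v,r,x,x'$ as in Definition 3. We may assume that $r<2\ell+1$.

A node with penalty $p_*$ is nonzero with conditional probability at most $Le^{2\beta-p_*}$, whatever the values of the other nodes. Condition all such nodes of $U$ to be zero. This changes each of the two laws by at most $\epsilon$, at a total cost of at most $e^{-\alpha r/2}$. If $v$ is one of these nodes, the two marginals now coincide. This covers the whole first leg of the path.

Otherwise the two laws are now conditional laws of $\pi$, reweighted by $g(x_w)$ at no more than one free node $w$, where $0<g\le g(0)=1$. If there is no such node, (5) applies directly. Two cases remain.

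*Case 1: $\operatorname{dist}(v,w)>r/2$.* Condition also on $w$, with any values in the two laws. The conditions agree on $B_{r/2}(v)$, so the marginals at $v$ differ by at most $Ce^{-\alpha r/2}$. The same bound holds for their mixtures.

*Case 2: $\operatorname{dist}(v,w)\le r/2$.* The conditions agree on $B_{r/2}(w)$. Apply (5) first to $w$, and then to $v$ given $w$. Before reweighting, the two laws of the pair differ by at most $2Ce^{-\alpha r/2}$. Reweighting by a function $g$ with values in $[0,1]$ multiplies total variation distance by at most the reciprocal of the mean of $g$ under either law. That mean is at least $\Pr(x_w=0)\ge e^{-2\beta}/(L+1)$.

In every case the total is at most $C'e^{-\alpha r/2}$. ■

### Theorem 3

*Proof:* (a) The box satisfies (1) with $D=2^d$, so by Theorem 1 it suffices to verify (5).

Ding, Song and Sun [22] prove the following for ferromagnetic Ising models on finite graphs. The difference between the mean of a spin under plus and under minus boundary conditions is largest when the external field vanishes. Infinite fields, and hence pinned spins, are allowed in this comparison.

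By monotonicity, the two marginals in (5) lie between those obtained with all plus and with all minus spins outside $B_r(v)$, keeping the common pinning inside. By [22], removing that pinning can only widen the gap. By Griffiths' inequality, the gap in probabilities is then at most the mean spin at the center of a ball of radius $r$ in $\mathbb Z^d$ with plus boundary. For $J<J_c$ this decays exponentially in $r$ [23].

(b) Consider $T$ slots of $(K,\rho)$-local policies. By (1) and (3), there is $M_1\ge2$, depending only on $d,K,\rho$, such that in every slot
$$\mathbb E\sum_{w\in R_v}e^{\rho\operatorname{dist}(v,w)/2}\le M_1 .$$
Trace the sets $R_v$ backward in time from a node $u$. They are independent across slots, and they do not depend on the state. Summing over backward paths shows that the trace leaves $B_r(u)$ with probability at most $\epsilon=M_1^Te^{-\rho r/2}$.

The final spin $s_u$, multiplied by the indicator that the trace stays in $B_r(u)$, is a function of the private randomness of the nodes in $B_r(u)$. These truncated spins are independent for nodes more than $2r$ apart. The final spins of two such nodes therefore have covariance at most $4\epsilon$.

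Duminil-Copin and Tassion [24] prove that for $J\ge J_c$ and every finite $S\ni0$,
$$\tanh(J)\sum_{u\in S,\ u'\notin S,\ u\sim u'}\langle s_0s_u\rangle_S\ge1,$$
where $\langle\cdot\rangle_S$ is the zero-field model on $S$ with free boundary. Take $S=V$. The spins have mean zero, so some $u$ at distance at least $N$ from $0$ has
$$\operatorname{Cov}(s_0,s_u)\ge\frac1{2d(2N+1)^{d-1}}.$$
With $r=N/3$ we obtain $T\log M_1\ge\rho N/6-O(\log N)$. ■
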